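# The Worst-Case Price of Moment Matching in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An Empirical Gaussian Process (GP) replaces an unknown data-generating process by the GP whose mean and covariance are estimated from historical sample paths. We ask whether this preserves the regret guarantees of Bayesian optimization when the process is not Gaussian. We study expected cumulative regret over $T$ rounds, with unit Gaussian noise, bounded prior mean and variance, and a domain of size polynomial in $T$. The covariance has maximum information gain at most $\gamma=T^\alpha$, where $0<\alpha<1$.

For every log-concave process, Thompson sampling with the true law attains the Gaussian rate $\tilde O(\sqrt{T\gamma})$. In contrast, every strategy that knows only the mean and covariance, or any fixed number of moments, exceeds this rate by a power of $T$ on some log-concave process. For $\alpha\ge 1/2$, the minimax regret of such strategies is $T^{2/3+o(1)}\gamma^{1/3}$. Explore-then-commit attains it with high probability, using an Empirical GP built from $\tilde O(\gamma)$ complete sample paths. Over the larger class of processes with exponentially tailed linear functionals, this rate cannot be improved even with full knowledge of the law. For $\alpha<1/2$, the polynomial separation holds but our bounds do not match.

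## 1. Introduction

Gaussian processes are the standard surrogate for Bayesian optimization, and their use is supported by a well-known guarantee. If the objective is drawn from the GP prior, upper confidence bound (UCB) rules and Thompson sampling have regret $\tilde O(\sqrt{T\gamma_T})$, where $\gamma_T$ is the maximum information gain of the kernel (Srinivas et al., 2010; Russo & Van Roy, 2014). This guarantee presumes that the prior is correct.

Historical data offers a way to find the prior. Building on Schwaighofer et al. (2004), Lin et al. (2026) estimate the mean and covariance functions directly from earlier sample paths. They justify the resulting Empirical GP by its limit, the moment-matched GP, which is the Gaussian approximation of the true process with smallest KL divergence. Bayesian optimization is one of their motivations, but their theory does not cover it. Existing regret bounds for estimated GP priors assume that the true process is itself Gaussian (Wang et al., 2018; 2024).

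This leaves a basic question. Suppose that the corpus is unlimited, so that the mean and covariance are known exactly. Do they suffice to optimize at the Gaussian rate?

Log-concave processes are a favorable test case. They include GPs conditioned to be monotone, convex or bounded, and linear models with Laplace or uniform coefficients. Their posteriors are unimodal, with exponential tails. Under every fixed design, the error bars of the moment-matched GP are valid up to logarithmic factors.

In this paper, we show that the answer is nevertheless negative, for every acquisition function. Our main contributions hold in the setting of Section 3.1, with $\gamma=T^\alpha$, $0<\alpha<1$, and domains of polynomial size:

1. We construct log-concave processes that share all moments up to any fixed order and force every policy to incur average regret at least
$$T^{-o(1)}\sqrt{T\gamma}\,\min\{\gamma,\,T/\gamma\}^{1/6}.$$
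2. For $\alpha\ge1/2$, we match this bound up to $T^{o(1)}$. The matching policy explores without adapting and then commits, using an Empirical GP with $\tilde O(\gamma)$ complete historical paths.
3. We prove that Thompson sampling with the true law attains $\tilde O(\sqrt{T\gamma})$ on every log-concave process. The loss in the first result is therefore caused by moment matching.
4. We show that exponential tails alone do not permit the Gaussian rate. Over that larger class, for $\alpha\ge1/2$, the Empirical GP has the same worst-case exponent as a learner who knows the law.

## 2. Related Work

**Learned Priors for Bayesian Optimization.** Wang et al. (2018; 2024) bound the regret caused by estimating a Gaussian prior from finitely many tasks. Simchowitz et al. (2021) bound the effect of a misspecified prior by its total variation distance from the truth. For a non-Gaussian process, that distance does not vanish under moment matching. We study the error that remains after estimation error has disappeared.

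**Misspecified GPs.** For functions of bounded RKHS norm, elimination methods attain $\tilde O(\sqrt{T\gamma_T})$ (Valko et al., 2013; Li & Scarlett, 2022). This does not settle our question, since the expected squared RKHS norm of a centered sample path equals the rank of its covariance. Bogunovic & Krause (2021) treat uniform approximation error. Wynne et al. (2021) treat misspecified likelihoods and smoothness, and Li & Luo (2026) study tempered posteriors.

**Adaptivity and Bias.** Hamidi & Bayati (2020) show that linear Thompson sampling can fail under a mismatched model. Lattimore (2023) shows that adaptive designs can require wider frequentist confidence intervals. Our lower bound concerns the regret of all policies, given the correct moments.

**Non-Gaussian Thompson Sampling.** Our analysis of Thompson sampling follows Russo & Van Roy (2014; 2016). Hamidi & Bayati (2022) handle general priors in linear bandits, with bounds that depend on the ambient dimension. We obtain dependence on $\gamma_T$ for log-concave laws, and show that the analogous statement is false under a tail assumption alone.

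## 3. Optimization with Moment-Matched Priors

### 3.1 Preliminaries

Let $\mathcal X$ be a set of $N$ points. Let $f\sim P$ be a random function on $\mathcal X$ with mean $m$ and covariance $k$. In round $t$, a possibly randomized policy $\pi$ chooses $x_t$ using the past and observes $y_t=f(x_t)+\eta_t$, with independent noise $\eta_t\sim\mathcal N(0,1)$. Its regret is
$$
R_T(\pi,P)=\mathbb E\sum_{t=1}^T\Big(\max_x f(x)-f(x_t)\Big).
$$
The maximum information gain is
$$
\gamma_n(k)=\max_{X\in\mathcal X^n}\tfrac12\log\det\big(I+k(X,X)\big).
$$
For $1\le\gamma\le T$, we call $P$ **$(T,\gamma)$-admissible** if $|m(x)|\le1$ and $k(x,x)\le1$ for all $x$, and $\gamma_T(k)\le\gamma$. We write $\mathcal L=\log(eNT)$, and $\tilde O$ hides powers of $\mathcal L$.

The law $P$ is **log-concave** if it has a log-concave density on its affine support. It is **light-tailed** if every linear combination $Z$ of the values of $f$ satisfies
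$$
\Pr\big(|Z-\mathbb EZ|>t\sqrt{\operatorname{Var}Z}\big)\le e^{1-t}\qquad(t\ge0).\tag{1}
$$
Log-concave laws are light-tailed (Lovász & Vempala, 2007, Lemma 5.7).

Given independent, fully observed paths $f_1,\dots,f_S\sim P$, the Empirical GP is $\mathcal{GP}(m_S,k_S)$, where
$$
m_S=\frac1S\sum_i f_i,\qquad k_S=\frac1S\sum_i(f_i-m_S)\otimes(f_i-m_S).
$$
A **$q$-moment strategy** is any rule that selects a policy from $T$, $\gamma$ and the joint moments of $f$ of order at most $q$. Every acquisition function applied to the limit $\mathcal{GP}(m,k)$ is a 2-moment strategy. This remains true under any tempering, variance inflation or online refitting.

**Explore-then-commit (ETC)** runs a GP for $n=\lceil T^{2/3}\gamma^{1/3}\rceil$ rounds, each time querying a point of largest posterior variance. It then queries one maximizer of the resulting posterior mean in all remaining rounds.

### 3.2 Theoretical Results

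All proofs are in Appendix A. Our main result is the following lower bound.

**Theorem 1 (Moments do not suffice).** *For every integer $q\ge2$ there are constants $C_q,T_q$ with the following property. Let $T\ge T_q$ and $\Gamma:=\min\{\gamma,T/\gamma\}\ge\log^{12}T$. There are a domain with $N\le T$ and $(T,\gamma)$-admissible log-concave laws $P_1,\dots,P_K$ on it, with identical moments up to order $q$, such that every policy satisfies*
$$
\frac1K\sum_{\omega=1}^K R_T(\pi,P_\omega)\ \ge\ e^{-C_q\sqrt{\log T}}\ \sqrt{T\gamma}\ \Gamma^{1/6}.\tag{2}
$$

The policy may know the whole family. Only the index $\omega$ is withheld. For $\gamma\ge\sqrt T$, the right side is $T^{2/3-o(1)}\gamma^{1/3}$, which the next result matches.

**Theorem 2 (What moments achieve).** *Let $P$ be light-tailed and $(T,\gamma)$-admissible. There are a universal constant $C$, and constants $C_\delta$ depending only on $\delta\in(0,1)$, such that:*

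*(a) ETC with $\mathcal{GP}(m,k)$ has regret at most $C\mathcal L\,T^{2/3}\gamma^{1/3}$.*

*(b) If $S\ge C_\delta\gamma\mathcal L^2$, then with probability at least $1-\delta$ over the historical paths, ETC with $\mathcal{GP}(m_S,k_S)$ has regret at most $C_\delta\mathcal L^3\,T^{2/3}\gamma^{1/3}$.*

*(c) UCB with $\mathcal{GP}(m,k)$, with the posterior standard deviation multiplied by a suitable universal multiple of $\mathcal L\sqrt\gamma$, has regret at most $C\mathcal L\,\gamma\sqrt T$.*

The processes in Theorem 1 are not hard to optimize once their law is known.

**Theorem 3 (The law suffices).** *For every log-concave, $(T,\gamma)$-admissible $P$, Thompson sampling with prior $P$ has regret at most $C\mathcal L^3\sqrt{T\gamma}$, with $C$ universal.*

**Corollary 4 (Minimax exponents).** *Fix $q\ge2$, $A\ge1$ and $\alpha\in[1/2,1)$. Over $(T,T^\alpha)$-admissible laws with $N\le T^A$, the minimax regret is as follows, up to factors $T^{o(1)}$.*

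| Class of processes | Moments up to order $q$ known | Entire law known |
|---|---|---|
| Gaussian | at most $T^{(1+\alpha)/2}$ | at most $T^{(1+\alpha)/2}$ |
| Log-concave | exactly $T^{(2+\alpha)/3}$ | at most $T^{(1+\alpha)/2}$ |
| Light-tailed | exactly $T^{(2+\alpha)/3}$ | exactly $T^{(2+\alpha)/3}$ |

*For $\alpha\in(0,1/2)$, the entries marked "at most" are unchanged. In the other entries, the exponent lies between $\frac12+\frac{2\alpha}3$ and $\min\{\frac{2+\alpha}3,\frac12+\alpha\}$.*

For example, at $\gamma=\sqrt T$, moment matching raises the worst-case exponent for log-concave processes from at most $3/4$ to $5/6$.

A policy built on a finite corpus also sees the sampling fluctuations of $(m_S,k_S)$. For large corpora, these do not help.

**Corollary 5 (Large corpora).** *Take the family of Theorem 1 with $q=4$. Consider any sequence of learners that see $S$ historical paths only through $(m_S,k_S)$. The lower limit of their average regret as $S\to\infty$ is at least the right side of (2). In contrast, a learner that keeps the paths can achieve regret at most $C\mathcal L^3\sqrt{T\gamma}+o(1)$ as $S\to\infty$, for every $\omega$.*

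### 3.3 How the Optimum Is Hidden

The construction uses the fact that a policy with low regret must avoid bad inputs. This choice depends on $f$, and can bias the fine-scale behavior that the policy sees. Ignoring logarithms, let $\varepsilon=\sqrt{\gamma/T}$ and $\Delta=L\varepsilon$, where $L\gg1$. The objective is the sum of three parts.

**A trend.** There are $K\approx\gamma L^2$ slots with nearly orthogonal features in dimension about $\gamma$. With probability $T^{-o(1)}$, a linear trend raises slot $\omega$ by $\Delta$. It also shifts each other slot by about $\Delta/\sqrt\gamma$. Under a Gaussian law, these shifts would reveal the location of the peak.

**A cost.** Each slot has $J\approx L^2$ copies with random costs of size $J\Delta$. Only a few copies cost less than $\Delta$.

**A residual.** Every input carries a residual of size $\varepsilon$. The residuals are uncorrelated with the costs but depend on them. On cheap copies, the conditional mean of the residual cancels the shift caused by the trend.

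The policy must either search the slots one at a time or pay for expensive copies. Both cost about $T\Delta=L\sqrt{T\gamma}$. Two constraints limit $L$. Bounded costs require $L^3\varepsilon\lesssim1$. Log-concavity requires the cancellation to be spread over about $L^6$ cost variables, which must fit in the information budget $\gamma$. Together they give $L\approx\Gamma^{1/6}$.

### 3.4 Relation to Similar Approaches

Hiding a peak behind nearly orthogonal features is due to Du et al. (2020) and Lattimore et al. (2020), who allow arbitrary bounded misspecification. Here the misspecification must have zero mean, a known covariance and a jointly log-concave law. We produce it through the selection that low regret forces on the policy.

Moment matching along a hidden direction follows Diakonikolas et al. (2017). Costly informative actions are a known source of $T^{2/3}$ rates (Hao et al., 2020). Our upper bounds adapt established methods, including the variance-maximizing design of Vakili et al. (2021) and the enlarged confidence bounds of Bogunovic & Krause (2021).

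## 4. Conclusion

In our setting, every log-concave process can be optimized at the Gaussian rate, but its moment-matched GP does not contain enough information to guarantee that rate. For $\gamma=T^\alpha$ with $1/2\le\alpha<1$, no acquisition function for that GP improves the worst-case exponent of explore-then-commit. To recover the Gaussian rate from a large corpus, a learner must retain more than a fixed number of the process's moments.

**Limitations and Future Work.** We have not determined the exponent for $\alpha<1/2$. The hard kernel is constructed and depends on $T$, so the lower bound makes no claim about a particular kernel such as the Matérn. The separation concerns cumulative regret: the proof of Theorem 2(a) shows that moments suffice for simple regret $\tilde O(\sqrt{\gamma/T})$. Finally, Theorem 3 assumes that the law is known. We leave open whether polynomially many historical paths suffice to attain its rate on every log-concave process.

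## A. Theory

### A.1 The Lower Bound

In this subsection, constants depend only on $q$. Let $\phi_\ell$ be the standard Gaussian density on $\mathbb R^\ell$, and let $\phi=\phi_1$. We use the standard fact that products and affine images of log-concave laws are log-concave.

Fix smooth functions $\chi_0,\dots,\chi_q$, supported in $[-1,1]$, with $\int u^i\chi_j(u)\,du=\mathbf 1\{i=j\}$ for $0\le i,j\le q$. They can be taken to be polynomials times a fixed nonnegative bump function, because the Gram matrix of the monomials under that weight is invertible.

We first construct a density that has Gaussian moments and a heavier tail.

**Lemma 6.** *There is a log-concave density $g$ on $\mathbb R$ with the same first $q$ moments as $\phi$, such that $g(u+a)\ge e^{-C(1+a)}\phi(u)$ for all $u\in\mathbb R$ and $a\ge0$.*

*Proof.* For $H\ge2$, let $V_H(u)=u^2/2$ when $|u|\le H$, and $V_H(u)=H|u|-H^2/2$ otherwise. Put
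$$
g_H=\frac{e^{-V_H}}{\sqrt{2\pi}},\qquad e_j=\int u^j(\phi-g_H)\,du,\qquad g=g_H+\sum_{j=0}^qe_j\chi_j .
$$
The moments of $g$ of orders $0,\dots,q$ are those of $\phi$. By dominated convergence, $e_j\to0$ as $H\to\infty$.

Fix $H$ large enough that $g>0$ and $(\log g)''<0$ on $(-2,2)$. This is possible because $g\to\phi$ in $C^2$ on that interval. Outside $[-1,1]$ we have $g=g_H$. Thus $\log g$ is locally concave everywhere, and hence concave.

Finally, $g(u)\ge e^{-C(1+|u|)}$, and $e^{-C|u|}/\phi(u)$ is bounded below by a positive constant. This gives the inequality. ∎

The next lemma couples a cost $s$ to a residual $z+v$. The residual has mean $v$ when the cost is zero, yet low-order moments show no dependence. Let $g_0(s)\propto e^{-s^2/2}$ be a density on $[0,1]$.

**Lemma 7.** *There are constants $\delta_0\in(0,1]$ and $C_0$ with the following property. For every $\ell$ and every $v\in\mathbb R^\ell$ with $|v|\le\delta_0$, there is a smooth function $\rho_v:[0,1]\times\mathbb R^\ell\to[1/2,3/2]$ such that:*

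1. *$\int\rho_v(s,z)\phi_\ell(z)\,dz=1$ for every $s$, and the density $g_0(s)\phi_\ell(z)\rho_v(s,z)$ is log-concave.*
2. *Under this density, $(s,z+v)$ has the same moments up to order $q$ as $g_0\otimes\phi_\ell$.*
3. *$|\partial\rho_v(s,z)/\partial z_b|\le C_0\,s\,|v_b|$ for every coordinate $b$.*

*Proof.* For $v=0$, take $\rho_v=1$. Otherwise put $\delta=|v|$ and $u=\langle v,z\rangle/\delta$.

Let $p$ be the orthogonal polynomial of degree $q+1$ for $g_0$. Its zeros lie in $(0,1)$, so we can normalize it by $p(0)=1$. Then $|1-p(s)|\le Cs$. Define
$$
e_j=\int u^j\big(\phi(u+\delta)-\phi(u)\big)du,\qquad
\chi=\frac1\phi\sum_{j=1}^qe_j\chi_j,\qquad
\rho_v(s,z)=1+(1-p(s))\chi(u).
$$

Since $|e_j|\le C\delta$, the function $\chi$ and its first two derivatives are bounded by $C\delta$. For small $\delta_0$, it follows that $\rho_v\in[1/2,3/2]$ and that the Hessian of $\log\rho_v$ has operator norm at most one. The Hessian of $-\log(g_0\phi_\ell)$ is the identity, so the density is log-concave. Together with $\int\chi\phi=0$, this proves the first claim.

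The third claim follows from $\partial\rho_v/\partial z_b=(1-p(s))\chi'(u)\,v_b/\delta$.

For the second claim, the conditional density of $u$ given $s$ is
$$
p(s)\,\phi+(1-p(s))\,\phi(1+\chi).
$$
The function $\phi(1+\chi)$ has the moments of $\mathcal N(-\delta,1)$ up to order $q$. With $G\sim\mathcal N(0,1)$ and $j\le q$, we therefore have
$$
\mathbb E[(u+\delta)^j\mid s]=\mathbb EG^j+p(s)\big(\mathbb E(G+\delta)^j-\mathbb EG^j\big).
$$
Multiplying by $s^i$, with $i\le q$, and integrating against $g_0$ removes the last term. The component of $z$ orthogonal to $v$ is standard Gaussian and independent of $(s,u)$, which completes the proof. ∎

**Proof of Theorem 1.** Throughout, $T$ is sufficiently large in terms of $q$.

**Step 1: Parameters.** Put $\Lambda=\log T$ and
$$
\varepsilon=\sqrt{\gamma/T},\qquad L=\Gamma^{1/6}/\Lambda,\qquad \Delta=L\varepsilon,\qquad \nu=\frac{\Delta}{32\sqrt\Lambda}.
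$$
The assumption on $\Gamma$ gives $L\ge\Lambda$. With a constant $C_1\ge12$ to be fixed in Step 4, set
$$
d=\Big\lfloor\frac{\gamma}{4\Lambda}\Big\rfloor,\qquad
\ell=\Big\lfloor\frac{\delta_0^2\gamma}{48\Lambda^2L^2}\Big\rfloor,\qquad
B=\Big\lceil\frac{16\gamma L^2}{\ell}\Big\rceil,\qquad K=B\ell,
$$
$$
J=\lceil C_1\Lambda^2L^2\rceil,\qquad \kappa=J\Delta/12 .
$$
Since $\Lambda^2L^2\le\gamma^{1/3}$, we have $\ell\ge1$. Moreover, $d\ge\gamma/(8\Lambda)$, $B\le C\Lambda^2L^4$ and $16T\Delta^2\le K\le17\gamma L^2$. Consequently,
$$
BJ\le\frac{C\Gamma}{\Lambda^2}\le\frac\gamma{4\Lambda},\qquad
KJ\le\frac{C\gamma\Gamma^{2/3}}{\Lambda^2}\le T,\qquad
\kappa\le\frac C\Lambda\sqrt{\frac{\Gamma\gamma}T}\le\frac12.\tag{3}
$$

Choose unit vectors $u_1,\dots,u_K\in\mathbb R^d$ with
$$
\langle u_b,u_{b'}\rangle^2\le 6\Lambda/d\le48\Lambda^2/\gamma\qquad(b\ne b').\tag{4}
$$
Normalized random sign vectors have this property with positive probability, since Hoeffding's inequality bounds the failure probability of each pair by $2T^{-3}$.

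**Step 2: The laws.** Divide the slots $[K]$ into $B$ blocks of size $\ell$, and let $i(b)$ denote the block containing $b$. The domain is $\mathcal X=[K]\times[J]$. A *cell* $(i,j)$ consists of the inputs $(b,j)$ with $i(b)=i$.

For $\omega\in[K]$, define
$$
v_b=-L\langle u_b,u_\omega\rangle\mathbf 1\{b\ne\omega\}.
$$
Let $v^{(i)}$ be the restriction of $v$ to block $i$. By (4) and the choice of $\ell$, we have $|v^{(i)}|\le\delta_0$.

Under $P_\omega$, draw the following independently:

- $\theta=\nu(Yu_\omega+G)$, where $Y\sim g$ and $G$ is an independent standard Gaussian vector on $u_\omega^\perp$.
- For each cell, a pair $(s_{ij},z^{ij})$ with density $g_0\phi_\ell\rho_{v^{(i)}}$. We denote the coordinates of $z^{ij}$ by $z_{b,j}$.

Set
$$
f(b,j)=\langle u_b,\theta\rangle-\kappa s_{i(b)j}+\varepsilon(z_{b,j}+v_b).
$$
This law is log-concave. By Lemmas 6 and 7 and independence, its moments up to order $q$ are those obtained with independent $\theta\sim\mathcal N(0,\nu^2I)$, $s_{ij}\sim g_0$, and standard Gaussian variables in place of $z_{b,j}+v_b$. They do not depend on $\omega$.

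In particular, the common covariance is $\varepsilon^2I$ plus a kernel of rank at most $d+BJ$. Since $\nu,\varepsilon\le\Delta\le\kappa\le1/2$, we have $|m(x)|\le1$ and $k(x,x)\le1$. For positive semidefinite matrices $A,A'$,
$$
\log\det(I+A+A')\le\operatorname{rank}(A)\log(1+\operatorname{tr}A)+\operatorname{tr}A'.\tag{5}
$$
Hence
$$
\gamma_T(k)\le\tfrac12(d+BJ)\log(1+T)+\tfrac12T\varepsilon^2\le\gamma,
$$
so the laws are admissible.

**Step 3: Exposing the peak.** Define $Q_\omega$ in the same way as $P_\omega$, except that $\theta=\Delta u_\omega+\theta_0$ with $\theta_0\sim\mathcal N(0,\nu^2I)$. Lemma 6 with $a=\Delta/\nu=32\sqrt\Lambda$ gives $P_\omega\ge e^{-C\sqrt\Lambda}Q_\omega$ as measures. Regret is nonnegative on every path, so
$$
R_T(\pi,P_\omega)\ge e^{-C\sqrt\Lambda}R_T(\pi,Q_\omega).\tag{6}
$$
Under $Q_\omega$, the term $\varepsilon v_b$ cancels $\Delta\langle u_b,u_\omega\rangle$ at every slot except $\omega$. Thus
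$$
f(b,j)=\langle u_b,\theta_0\rangle-\kappa s_{i(b)j}+\varepsilon z_{b,j}+\Delta\mathbf 1\{b=\omega\}.\tag{7}
$$

We introduce two comparison laws. Under $Q'_\omega$, equation (7) holds, but all $z_{b,j}$ are independent standard Gaussians, independent of $(s,\theta_0)$. Under $Q_0$, we also delete the last term of (7). The pair $(s,\theta_0)$ has the same distribution under all three laws, and $Q_0$ does not depend on $\omega$.

Write $x_t=(b_t,j_t)$ and $s_t=s_{i(b_t)j_t}$. For the analysis, stop the experiment just before the first query that would make $\kappa\sum_{r\le t}s_r>T\Delta$. The executed queries then satisfy
$$
\sum_t s_t\le 12T/J.\tag{8}
$$
Let $\mathcal F_t$ be generated by $s$, $\theta_0$, the policy's random seed, and the stopped transcript through round $t$. All divergences below are computed on $\mathcal F_T$. Let $n_\omega$ be the number of executed queries in slot $\omega$.

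**Step 4: Cheap queries reveal little.** Under $Q'_\omega$, the variables $z_{b,j}$ are conditionally independent Gaussians given $\mathcal F_t$, with variances at most one. Indeed, each observation involves only one of them, and the policy and stopping rule contribute no further factor to the likelihood. Therefore
$$
\frac{dQ_\omega}{dQ'_\omega}\Big|_{\mathcal F_T}=\prod_{i,j}M^{ij}_T,
\qquad
M^{ij}_t=\mathbb E_{Q'_\omega}\big[\rho_{v^{(i)}}(s_{ij},z^{ij})\mid\mathcal F_t\big].
$$
Each $M^{ij}$ is a $Q'_\omega$-martingale with values in $[1/2,3/2]$. It starts at one, by the first claim of Lemma 7.

In an executed round $t$, only the martingale of the queried cell changes. Condition on $\mathcal F_{t-1}$, and let $\tau^2\le1$ be the current variance of $z_{b_t,j_t}$. Its updated variance is then deterministic. Its updated mean has conditional variance
$$
\frac{\tau^4\varepsilon^2}{1+\tau^2\varepsilon^2}\le\varepsilon^2 .
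$$
By the third claim of Lemma 7, the new value of the martingale is a Lipschitz function of this updated mean, with constant $C_0s_t|v_{b_t}|$. Using (4) and $s_t\le1$, the conditional variance of its increment is at most
$$
C_0^2s_t^2v_{b_t}^2\varepsilon^2\le 48C_0^2\,s_t\,\frac{\Lambda^2L^2}{T}.
$$

For $y\ge1/2$ we have $-\log y\le-(y-1)+(y-1)^2$. Orthogonality of martingale increments and (8) now give
$$
D_{\rm KL}(Q'_\omega\|Q_\omega)\le\sum_{i,j}\mathbb E_{Q'_\omega}(M_T^{ij}-1)^2
\le\frac{576\,C_0^2\Lambda^2L^2}{J}.
$$
Fix $C_1$ so that this is at most $1/32$. Pinsker's inequality yields $\mathrm{TV}(Q'_\omega,Q_\omega)\le1/8$.

**Step 5: Direct search is slow.** Conditioning also on $z$, the chain rule for relative entropy and data processing give
$$
D_{\rm KL}(Q_0\|Q'_\omega)\le\tfrac12\Delta^2\,\mathbb E_{Q_0}n_\omega.
$$
Since $\sum_\omega n_\omega\le T$, the inequalities of Pinsker and Jensen imply
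$$
\frac1K\sum_\omega\mathrm{TV}(Q_0,Q'_\omega)\le\frac\Delta2\sqrt{\frac TK}\le\frac18 .
$$
Fewer than four slots can receive more than $T/4$ queries. Combining this with Step 4,
$$
\frac1K\sum_\omega Q_\omega(n_\omega>T/4)\le\frac4K+\frac14.\tag{9}
$$

**Step 6: Regret.** Let $\mathcal G_\omega$ be the event that
$$
\max_b|\langle u_b,\theta_0\rangle|\le\frac\Delta{16},\qquad
\max_{b,j}\varepsilon|z_{b,j}|\le\frac\Delta{16},\qquad
\min_j\kappa s_{i(\omega)j}\le\frac\Delta4 .
$$
Under $Q_\omega$, the first condition fails with probability at most $2K/T^2$. The second fails with probability at most $3Te^{-L^2/512}$, because $\rho_v\le3/2$. Since $g_0$ is decreasing, the third fails with probability at most $(1-3/J)^J\le e^{-3}$. By (9), the event $\mathcal G_\omega\cap\{n_\omega\le T/4\}$ has probability at least $1/2$ on average over $\omega$.

On $\mathcal G_\omega$, equation (7) gives $\max f\ge5\Delta/8$. The regret of the original, unstopped policy is therefore at least
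$$
\frac{T\Delta}2+\kappa\sum_{t\le T}s_t-\Delta\,\#\{t\le T:b_t=\omega\}.
$$
If stopping occurred, the middle term exceeds $T\Delta$, and the regret is at least $T\Delta/2$. Otherwise the count equals $n_\omega$, and the regret is at least $T\Delta/4$ whenever $n_\omega\le T/4$. Hence
$$
\frac1K\sum_\omega R_T(\pi,Q_\omega)\ge\frac{T\Delta}8=\frac{\sqrt{T\gamma}\,\Gamma^{1/6}}{8\Lambda}.
$$
Applying (6) and absorbing $8\Lambda$ into the exponential proves (2). ∎

### A.2 The Upper Bounds

Write $f(x)=m(x)+\langle\psi_x,\xi\rangle$, where $\xi$ is centered with identity covariance in dimension $\operatorname{rank}k$. Then $k(x,x')=\langle\psi_x,\psi_{x'}\rangle$. By a union bound, any $N$ centered variables that satisfy (1) and have variances at most $a^2$ obey
$$
\mathbb E\max_xZ_x^2\le Ca^2\mathcal L^2.\tag{10}
$$
In particular, the range of $f$ has second moment at most $C\mathcal L^2$.

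Let $\mu_n$ and $\sigma_n^2$ be the GP posterior mean and variance after queries $X=(x_1,\dots,x_n)$. Put
$$
w_x=(I+k(X,X))^{-1}k(X,x),\qquad r_x=\psi_x-\sum_tw_{x,t}\psi_{x_t},\qquad V_n=I+\sum_t\psi_{x_t}\psi_{x_t}^\top.
$$
The following identities are algebraic, so they hold for any design:
$$
f(x)-\mu_n(x)=\langle r_x,\xi\rangle-\langle w_x,\eta\rangle,\qquad
\sigma_n^2(x)=|r_x|^2+|w_x|^2=\psi_x^\top V_n^{-1}\psi_x.\tag{11}
$$

For any kernel with diagonal at most $\bar k$, the identity $\log\det V_n=\sum_t\log(1+\sigma_{t-1}^2(x_t))$ gives
$$
\sum_{t\le n}\sigma^2_{t-1}(x_t)\le2(1+\bar k)\gamma_n(k).\tag{12}
$$
Posterior variances decrease with $t$. The variance-maximizing design therefore satisfies
$$
\max_x\sigma_n^2(x)\le2(1+\bar k)\gamma_n(k)/n.\tag{13}
$$

**Lemma 8.** *For an admissible law and each $n\le T$, there is a deterministic orthogonal projection $\Pi$ of rank at most $3\gamma$ such that $|\Pi^\perp\psi_x|^2\le8\gamma/n$ for every $x$.*

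*Proof.* Take the variance-maximizing design of length $n$, and project onto the eigenspaces of $V_n$ with eigenvalue at least two. The rank is at most $\log\det V_n/\log2\le3\gamma$. Since $\Pi^\perp\preceq2V_n^{-1}$, the other claim follows from (11) and (13). ∎

**Proof of Theorem 2.**

**(a)** The exploration design is deterministic. By (10), (11) and (13),
$$
\mathbb E\|f-\mu_n\|_\infty\le C\mathcal L\sqrt{\gamma/n}.
$$
Exploration costs at most $C\mathcal Ln$, and each later round costs at most $2\|f-\mu_n\|_\infty$. The choice of $n$ gives the claim.

**(b)** Here constants may depend on $\delta$. Let $\xi_1,\dots,\xi_S$ represent the historical paths, with mean $\bar\xi$. Compute the design, the weights $w_x$ and the posterior $(\hat\mu,\hat\sigma^2)$ from $(m_S,k_S)$. Define $r_x$ from these weights and the true features. Then
$$
f(x)-\hat\mu(x)=\langle r_x,\xi-\bar\xi\rangle-\langle w_x,\eta\rangle,\qquad
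\hat\sigma^2(x)=\frac1S\sum_i\langle r_x,\xi_i-\bar\xi\rangle^2+|w_x|^2.\tag{14}
$$

We first bound $\hat\sigma$. Take $\Pi$ from Lemma 8. Let $k'$ and $k''$ be the empirical second-moment kernels of $\langle\Pi\psi_x,\xi_i\rangle$ and $\langle\Pi^\perp\psi_x,\xi_i\rangle$. Then $k_S\preceq2k'+2k''$ and $\operatorname{rank}k'\le3\gamma$.

By (10) and Markov's inequality, with probability at least $1-\delta/2$, the diagonals of $k'$ and $k''$ are bounded by $C\mathcal L^2$ and $C\mathcal L^2\gamma/n$. On this event, (5) gives $\gamma_n(k_S)\le C\mathcal L^2\gamma$, and (13) gives
$$
\max_x\hat\sigma(x)\le C\mathcal L^2\sqrt{\gamma/n}.\tag{15}
$$

We next control the true error, allowing for the dependence of the design on the corpus. Define
$$
\mathcal K=\Big\{\Pi u+\sum_xa_x\Pi^\perp\psi_x:\ |u|\le1,\ \|a\|_1\le\sqrt n\Big\}.
$$
For fixed signs $e_i$, put $U=S^{-1}\sum_ie_i\xi_i$. Lemma 8 and Bernstein's inequality for variables satisfying (1) give
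$$
\mathbb E\sup_{r\in\mathcal K}|\langle r,U\rangle|
\le\mathbb E|\Pi U|+\sqrt n\,\mathbb E\max_x|\langle\Pi^\perp\psi_x,U\rangle|
\le C\mathcal L\sqrt{\gamma/S}.
$$
By symmetrization and the contraction inequality for the 1-Lipschitz function $|\cdot|$ (Ledoux & Talagrand, 1991, Theorem 4.12), a bound of the same form holds for the expectation of
$$
Z=\sup_{r\in\mathcal K}\Big|\frac1S\sum_i|\langle r,\xi_i\rangle|-\mathbb E|\langle r,\xi\rangle|\Big|+\sup_{r\in\mathcal K}|\langle r,\bar\xi\rangle|.
$$

Condition (1) bounds fourth moments. Hölder's inequality therefore gives $\mathbb E|\langle r,\xi\rangle|\ge c_0|r|$ for a universal $c_0>0$. Our assumption on $S$ ensures that $Z\le c_0/2$ with probability at least $1-\delta/2$.

Put $t_x=|r_x|+|w_x|+n^{-1/2}$. Since $\|w_x\|_1\le\sqrt n|w_x|$, we have $r_x\in t_x\mathcal K$. When $Z\le c_0/2$,
$$
\hat\sigma(x)\ge\frac1S\sum_i|\langle r_x,\xi_i-\bar\xi\rangle|\ge c_0|r_x|-\frac{c_0t_x}2,
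\qquad |\langle r_x,\bar\xi\rangle|\le\frac{c_0t_x}2.
$$
As $|w_x|\le\hat\sigma(x)$, it follows that $t_x\le C(\hat\sigma(x)+n^{-1/2})$.

Condition on a corpus for which both events hold. Equations (10), (14) and (15) give $\mathbb E\|f-\hat\mu\|_\infty\le C\mathcal L^3\sqrt{\gamma/n}$. We conclude as in (a).

**(c)** Take $\Pi$ from Lemma 8 with $n=T$, and put $\tau=\max_x|\langle\Pi^\perp\psi_x,\xi\rangle|$. By (1) and union bounds, outside an event of probability $T^{-2}$,
$$
\tau\le C\mathcal L\sqrt{\gamma/T},\qquad |\Pi\xi|\le C\mathcal L\sqrt\gamma.
$$
The self-normalized inequality of Abbasi-Yadkori et al. (2011, Theorem 1) states that, outside another event of probability $T^{-2}$,
$$
\Big|V_t^{-1/2}\sum_{i\le t}\psi_{x_i}\eta_i\Big|^2\le\log\det V_t+4\log T\qquad\text{for all }t.
$$
Since $w_{x,i}=\psi_{x_i}^\top V_t^{-1}\psi_x$, equation (11) yields, for all $x$ and $t\le T$,
$$
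|f(x)-\mu_t(x)|\le|r_x||\Pi\xi|+\tau(1+\sqrt t\,|w_x|)+\sigma_t(x)\sqrt{2\gamma+4\log T}\le\beta\sigma_t(x)+\tau,
$$
where $\beta=C\mathcal L\sqrt\gamma$. UCB with multiplier $\beta$ then loses at most $2\beta\sigma_{t-1}(x_t)+2\tau$ in round $t$. Summing with (12) and Cauchy–Schwarz gives $C\mathcal L\gamma\sqrt T$. By Cauchy–Schwarz again, the exceptional events contribute at most $C\mathcal L$. ∎

**Proof of Theorem 3.** Let $H_t$ be the history of queries and observations. Let $\bar m_t(x)$ and $\varsigma_t^2(x)$ be the mean and variance of $f(x)$ given $H_{t-1}$ under the true law.

**Step 1: Regret and posterior variance.** The true posterior is log-concave, because the likelihood is. Given $H_{t-1}$, the query $x_t$ is independent of $f$ and has the same law as the maximizer $x^*$. Applying (10) conditionally to the standardized values of $f$, and then Cauchy–Schwarz,
$$
\mathbb E[f(x^*)-f(x_t)]=\mathbb E[f(x^*)-\bar m_t(x^*)]\le C\mathcal L\sqrt{\mathbb E\varsigma_t^2(x_t)}.\tag{16}
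$$

**Step 2: Posterior variance and information.** A log-concave density on $\mathbb R$ with variance $\varsigma^2$ is bounded by $1/\varsigma$ (Lovász & Vempala, 2007, Lemma 5.5). Its entropy is therefore at least $\log\varsigma$. The entropy power inequality and the chain rule give
$$
I(f;H_T)\ge\sum_t\mathbb E\,\tfrac12\log\Big(1+\frac{\varsigma_t^2(x_t)}{2\pi e}\Big)\ge c\sum_t\mathbb E\min\{1,\varsigma_t^2(x_t)\}.
$$
Put $W=\|f-m\|_\infty^2$. By (1), some $D=C\mathcal L^2\ge1$ satisfies $\mathbb E(W-D)_+\le1/T$. Since $\varsigma_t^2(x)\le\mathbb E[W\mid H_{t-1}]$,
$$
\varsigma_t^2(x)\le D\min\{1,\varsigma_t^2(x)\}+\mathbb E[(W-D)_+\mid H_{t-1}].
$$
Hence
$$
\sum_t\mathbb E\varsigma_t^2(x_t)\le C\mathcal L^2I(f;H_T)+1.\tag{17}
$$

**Step 3: Information and covariance.** Mutual information is at most the expected log-ratio of the conditional law of $H_T$ given $f$ to any fixed reference law. As the reference, run the same policy on a draw from $\mathcal{GP}(m,k)$. The policy's factors cancel. With $\tilde y_t=y_t-m(x_t)$, the log-ratio equals
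$$
\tfrac12\log\det V_T+\tfrac12\min_u\Big(|u|^2+\sum_t(\tilde y_t-\langle\psi_{x_t},u\rangle)^2\Big)-\tfrac12\sum_t\eta_t^2 .
$$
Choose $u=\Pi\xi$, with $\Pi$ and $\tau$ as in the proof of Theorem 2(c). The cross terms have mean zero, because $\eta_t$ is independent of $(\xi,x_t)$. By Lemma 8 and (10),
$$
I(f;H_T)\le\gamma+\tfrac32\gamma+\tfrac12T\,\mathbb E\tau^2\le C\mathcal L^2\gamma.
$$
Substituting into (17), and summing (16) with Cauchy–Schwarz, proves the theorem. ∎

### A.3 Consequences

**Proof of Corollary 4.** A Gaussian law is determined by its first two moments, so Theorem 3 gives every entry marked "at most". Theorem 2(a) and (c) give the other upper bounds.

A $q$-moment strategy selects the same policy for all the laws $P_\omega$. Theorem 1 therefore gives the lower bounds in the first column.

For the remaining entry, let $\bar P=K^{-1}\sum_\omega P_\omega$. Its components share their mean and covariance, so $\bar P$ is admissible and inherits (1). The left side of (2) equals $R_T(\pi,\bar P)$. The lower bound thus holds for every policy under this single known law. ∎

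**Proof of Corollary 5.** The pair $(m_S,k_S)$ is a function of the sum of $S$ independent copies of
$$
W=\big(f,\ (f(x)f(x'))_{x\le x'}\big),
$$
for any fixed ordering of $\mathcal X$. Since $q=4$, the mean and covariance of $W$ do not depend on $\omega$. This covariance is nonsingular, because $f$ has a density on $\mathbb R^N$.

The sum of $N+1$ copies of $W$ has a density. Indeed, the map from $N+1$ paths to their sample mean and covariance is a submersion wherever that covariance is nonsingular, which holds almost everywhere.

Prokhorov's theorem states that normalized sums of i.i.d. vectors with finite, nonsingular covariance converge to their Gaussian limit in total variation if some finite sum has an absolutely continuous component (see Bally & Caramellino, 2016). Hence the law of $(m_S,k_S)$ under each $P_\omega$ is within $o(1)$ in total variation of its law under $P_1$.

Given any corpus, the expected regret is at most $CT\mathcal L$. Feeding the learner a corpus from $P_1$ therefore changes its regret by $o(1)$. The resulting randomized policy does not depend on $\omega$, so (2) applies to it.

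A learner with the raw paths can identify their law within the finite family with probability tending to one. It can then run Thompson sampling with that law, and Theorem 3 gives the last claim. ∎
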